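\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\km}{k_{\max}}

\begin{document}

\title{Identification of high-dimensional linear differential equations from a few time points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many time points of a single trajectory are needed to identify a sparse system of linear ordinary differential equations whose network is unknown. For random networks with prescribed numbers of terms per equation, the answer is the \emph{mean} number of terms $\bar k$, up to a small additive constant. For any fixed $\delta>0$ and almost all coefficients and initial values, $\bar k+2+\delta$ random time points, or $\bar k+3+\delta$ equally spaced ones, make the true system the unique sparsest fit. No design with at most $\bar k+1$ points does so. The count does not involve the dimension, the spacing or the size of the coefficients, and single equations may have far more unknown coefficients than there are time points. For an arbitrary network, linear or polynomial, with at most $k$ terms per equation, $k+2$ random time points suffice, and this is sharp. In fixed dimension, with replicated noisy measurements at these time points, the SCAD penalized trajectory fit has the oracle property.
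\end{abstract}

\section{Introduction}
A time course experiment often records thousands of variables at a few dozen instants. The simplest dynamic model for such data is the initial value problem
\begin{equation}\label{eqn:linear}
m'=Am,\qquad m(0)=m_0,
\end{equation}
where $m=(m_1,\ldots,m_p)^T$ is observed at times $X_1,\ldots,X_n\in[0,1]$ and $A$ is sparse. The positions of the nonzero entries of $A$ form the network to be recovered.

One can fit (\ref{eqn:linear}) by matching its solution to the data, or by smoothing the data and regressing derivatives on states \cite{varah}. Lian \cite{lian} combined the second method with the SCAD penalty \cite{fanli}, treated the $p$ equations one at a time, and obtained an oracle property for diverging $p$. His conditions require $n$ to exceed a power of $p$, and he singled this out as the main restriction of his theory. Chen, Shojaie and Witten \cite{chen} allow much larger $p$, but their smoothing step also needs densely spaced observations. This leaves a basic question. How many time points does the problem itself require?

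Identifiability from a whole trajectory is studied in \cite{stanhope,qiu}, and for sparse matrices in \cite{casolo}. For discrete data, $p+1$ equally spaced points suffice under a restriction on the spectrum \cite{wang}. That restriction excludes aliasing, the existence of other real matrices with the same exponential \cite{phillips}. When the whole matrix exponential is given, aliasing is generically removed by $\lfloor p/2\rfloor$ known linear restrictions \cite{blevins}, and sparsity was proposed for the same purpose in \cite{yue}. General results on analytic models ask for about as many generic experiments as there are parameters, or twice as many \cite{sontag,alberti}; see \cite{petrica} for local identifiability. Here they give a number of time points of order $\bar kp$, where $\bar k$ is the mean number of nonzero entries per row. Counts logarithmic in $p$ are known when the system can be restarted from random states and derivatives can be measured \cite{schaeffer}.

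We show that the true count is essentially $\bar k$. Since $n$ time points supply $np$ numbers and there are $(\bar k+1)p$ unknowns, nothing smaller is possible. Three obstacles stand between this count and a theorem. The competing systems may have any network and arbitrarily large coefficients. The path between two observations is unknown, so the problem is not a regression. Finally, an equation with more than $n$ coefficients cannot be solved by itself. Its coefficients have to be read from their effect on variables further downstream. We treat both random times, as in the theory of \cite{lian}, and equally spaced times, as in its simulation.

Some of the tools are borrowed. That one more generic observation turns local into global identifiability is a familiar principle \cite{sontag,ovchinnikov,alberti}. We use it for Theorem \ref{th:random}, but it is not available on a regular grid. There we compare tangent spaces, an idea from rigidity theory \cite{connelly}. The selection of columns in Lemma \ref{lem:paths} is in the spirit of Rado's theorem \cite{rado}.

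Section 2 describes the setting and states the results. Section 3 works out examples, section 4 discusses what remains open, and section 5 contains the proofs.

\section{Sparsest trajectory fit and its properties}
\subsection{Networks, competitors and the estimator}
A \emph{network} is a set $E\subset\{1,\ldots,p\}^2$ that contains the diagonal. If $(i,j)\in E$ we write $j\to i$ and call $j$ a \emph{parent} of $i$. Let $\R^E$ and $\C^E$ be the real and complex matrices that vanish outside $E$. Let $k_i$ be the number of parents of $i$, counting $i$ itself, and put
\[
\km=\max_i k_i,\qquad \bar k=\frac1p\sum_i k_i=\frac{|E|}{p}.
\]

Theorem \ref{th:random} also covers polynomial systems
\begin{equation}\label{eqn:poly}
m_i'=\sum_{\alpha:\,(i,\alpha)\in E}\theta_{i\alpha}\,m^\alpha,\qquad i=1,\ldots,p,
\end{equation}
where $m^\alpha$ is a monomial. In this case a network is a finite set of terms $(i,\alpha)$ that includes the term $m_i$ in equation $i$, and $k_i$ is the number of terms in that equation. For any finite set $F$ of terms, $\Omega_F\subset\R^F\times\R^p$ is the open set of parameters $z=(\theta,m_0)$ whose solution exists on $[0,1]$, and
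\[
\Phi_F(z)=(m(X_1),\ldots,m(X_n)).
\]
For linear systems $z=(A,m_0)$ and $\Omega_E=\R^E\times\R^p$. ``Almost every'' refers to Lebesgue measure.

A \emph{competitor} of $z\in\Omega_E$ is a parameter $\tilde z\ne z$ of a polynomial system in the same $p$ variables, with at most $|E|$ nonzero coefficients, whose solution exists on $[0,1]$ and agrees with $m$ at $X_1,\ldots,X_n$. Its support, its degree and the size of its coefficients are unrestricted. It is a \emph{linear competitor} if it has the form (\ref{eqn:linear}). If there is no competitor, the true system is the unique sparsest one that fits the data.

For noisy data, suppose that each $m_j(X_a)$ is measured $R$ times with independent $N(0,\sigma^2)$ errors, and let $\bar Y_a\in\R^p$ be the average at time $X_a$. The estimator $\hat z=(\hat A,\hat m_0)$ is a global minimizer of
\begin{equation}\label{eqn:obj}
\sum_{a=1}^n\|\bar Y_a-e^{X_aB}x\|^2+\sum_{i,j}p_\lambda(|B_{ij}|)
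\end{equation}
over a compact set of pairs $(B,x)\in\R^{p\times p}\times\R^p$ with the true value in its interior. Here $p_\lambda$ is the SCAD penalty. We use only that it is nondecreasing, equals $\lambda u$ for $0\le u\le\lambda$, and equals $(\gamma+1)\lambda^2/2$ for $u\ge\gamma\lambda$, where $\gamma>2$ is fixed.

\subsection{Identification and asymptotic properties}
Suppose that the vertices of a linear network are partitioned into directed paths $P_0,P_1,\ldots$, single vertices being allowed. A parent $j$ of a vertex on the path $P$ is \emph{private} if $j\notin P\cup P_0$ and $j$ is a parent of no other vertex of $P$. The following conditions concern a network $E$ and an integer $N$.
\begin{enumerate}
\item[(A)] $\km\le N$.
\item[(B)] $E$ is linear and has a partition into directed paths such that $|P_0|>\km$, every vertex has at most $N$ parents that are not private, and
\[
\sum_{i\in Q}k_i\le N|Q|\quad\mbox{for every terminal segment $Q$ of every path.}
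\]
\end{enumerate}
Condition (A) places no restriction on the shape of the network. Condition (B) permits equations with more than $N$ terms, provided that enough short equations lie downstream of them.

\begin{thm}\label{th:random}
(One irregular time point) Assume (A) or (B), and fix any $N+1$ distinct times. For almost every $z\in\Omega_E$, all but countably many choices of one further time give a design for which $z$ has no competitor. In particular, if $n\ge N+2$ times are drawn independently and uniformly, then almost every $z$ almost surely has no competitor.
\end{thm}

\begin{thm}\label{th:grid}
(Equally spaced time points) Let $E$ be linear and strongly connected, with $\km<p$, and assume (A) or (B). Fix $n\ge N+3$ equally spaced times, with any spacing. Then almost every $(A,m_0)$ has no linear competitor.
\end{thm}

No Nyquist condition appears in Theorem \ref{th:grid}. The true system and its competitors may oscillate arbitrarily often between consecutive observations.

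For the main result, prescribe integers $k_1,\ldots,k_p\ge2$, which may depend on $p$, and generate a linear network in one of two ways.
\begin{enumerate}
\item[(C)] Each vertex $i$ independently chooses $k_i-1$ parents other than itself, uniformly at random. Moreover $\min_ik_i\ge15\log p$ and $\km^2\bar k\log p=o(p)$.
\item[(D)] A uniformly random directed cycle through all vertices is drawn, and each vertex $i$ independently chooses $k_i-2$ further parents uniformly at random. Moreover $\km^3\bar k^5\log^2p=o(p)$.
\end{enumerate}
Condition (C) covers, after conditioning on in-degrees, the directed Erd\H{o}s--R\'enyi graph with expected degree between $30\log p$ and $p^{1/3-\eta}$, for any $\eta>0$. Condition (D) allows bounded $\bar k$. Both allow $\km/\bar k$ to grow like a power of $p$.

\begin{thm}\label{th:mean}
(The mean degree suffices) Fix $\delta\in(0,1]$ and assume (C) or (D). With probability tending to one as $p\to\infty$, the network is strongly connected and satisfies (B) with $N=\lceil\bar k+\delta\rceil$. On this event the following hold for almost every $(A,m_0)$.
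\begin{itemize}
\item[(i)] With $n\ge\bar k+2+\delta$ independent uniform times, there is almost surely no competitor.
\item[(ii)] With a given design of $n\ge\bar k+3+\delta$ equally spaced times, there is no linear competitor.
\end{itemize}
\end{thm}

\begin{thm}\label{th:lower}
(Lower bound) Let $E$ be any linear network with $1<\bar k<p$, and fix any $n$ distinct times, $2\le n\le\bar k+1$. There is a nonempty open set of parameters in $\Omega_E$ whose data are fitted exactly on \emph{every} linear network with $n-1$ terms per equation. All these parameters have linear competitors.
\end{thm}

If all $k_i$ equal $k$, with $1<k<p$, the number of random time points needed is therefore exactly $k+2$. Under (C) or (D) it lies between $\lfloor\bar k\rfloor+2$ and $\lceil\bar k+\delta\rceil+2$. Fitting the equations separately cannot achieve this. Even if the other trajectories were supplied as known inputs to equation $i$, the $n$ values of $m_i$ would have to determine $k_i+1$ unknowns, which forces $n\ge\km+1$.

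\begin{thm}\label{th:oracle}
(Oracle property) Fix $p$, a linear network $E$ and the times. Suppose that $z=(A,m_0)$ has no linear competitor, that $A_{ij}\ne0$ on $E$, and that the Jacobian $G=D\Phi_E(z)$ is injective. If $R\to\infty$, $\lambda\to0$ and $\sqrt R\lambda\to\infty$, then
\begin{itemize}
\item[(i)] the support of $\hat A$ is $E$ with probability tending to one;
\item[(ii)] $\sqrt R(\hat z-z)\stackrel{d}{\to}N(0,\sigma^2(G^TG)^{-1})$ in the coordinates of $\Omega_E$.
\end{itemize}
\end{thm}

The hypotheses on $z$ hold almost everywhere in the settings of Theorems \ref{th:random}--\ref{th:mean}. The limiting covariance is the inverse Fisher information of the model with known network, and the number of distinct time points stays fixed.

\section{Examples}
\subsection{A network with hubs}
Take model (D) with $k_i=2+\lfloor(p/i)^{1/4}\rfloor$. Exactly $\lfloor p/c^4\rfloor$ vertices have $k_i\ge2+c$, so
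\[
\bar k\to2+\sum_{c\ge1}c^{-4}=3.08\ldots,\qquad \km\sim p^{1/4}.
\]
For large $p$, six random time points or seven equally spaced ones identify the system, and four do not. The first equation alone has about $p^{1/4}$ unknown coefficients in unknown positions.

\subsection{The role of the conditions}
The network in the simulation of \cite{lian} consists of full $2\times2$ diagonal blocks. For almost every matrix on this network, four random time points suffice in any dimension. On a grid with spacing $\tau$, however, a block with complex eigenvalues can have its frequency shifted by $2\pi/\tau$ without changing the data or the network. Strong connectivity therefore cannot be omitted from Theorem \ref{th:grid}.

Strong connectivity alone does not make the mean degree the threshold. Let vertices $1$ and $2$ have all vertices as parents, and let each $i\ge3$ have parents $i-1$ and $i$. Then $\bar k<4$. If $n<p$, choose a small $\xi\ne0$ orthogonal to all $m(X_a)$, and put $T=I+e_1\xi^T$. The matrix $TAT^{-1}$ differs from $A$ only in its first two rows, and its solution $Tm$ agrees with $m$ at every $X_a$. For almost every parameter $\xi^Tm\not\equiv0$, so this is a competitor. Some restriction on shared parents, such as the one in (B), is thus needed.

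\section{Conclusions}
The number of time points needed to identify a sparse linear system does not depend on its dimension, and no smoothing step is required. For typical networks, fitting the whole system pools the information across equations almost perfectly, so that only the mean number of terms matters.

Several questions remain. Our upper and lower bounds for irregular degrees differ by one or two time points, and by one more on a grid. The results concern generic coefficients and do not cover a prescribed null set, such as matrices with tied entries. Theorem \ref{th:oracle} holds for each $p$ but does not say how fast $R$ must grow with $p$, and the problem may be very badly conditioned when there are hubs. We also give no efficient algorithm for minimizing (\ref{eqn:obj}).

\section{Proofs}
Solutions of (\ref{eqn:poly}) are analytic in time and in the parameters. The set $\Omega_F$ is connected, because it contains $\{0\}\times\R^p$, and multiplying $\theta$ by $c\in[0,1]$ replaces $m(t)$ by $m(ct)$. A nonzero analytic function on a connected open set vanishes only on a null set. Hence a matrix that depends analytically on such a parameter, and is injective at one point, is injective almost everywhere.

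Fix times $t_0<\cdots<t_N$ and a parameter at which the system is linear, with matrix $A$. A perturbation $\Delta\in\R^E$ of the coefficients gives the variational equation $y'=Ay+f_\Delta$, where $f_{\Delta,i}(s)=\sum_\alpha\Delta_{i\alpha}m(s)^\alpha$. For a linear network, $f_\Delta=\Delta m$. The kernel of $D\Phi_E$ consists of the solutions with $y(t_a)=0$ for all $a$. So $D\Phi_E$ is injective if and only if the map
\begin{equation}\label{eqn:J}
J\Delta=\Big(\int_{t_{a-1}}^{t_a}e^{(t_a-s)A}f_\Delta(s)\,ds\Big)_{a=1}^N
\end{equation}
is injective on $\R^E$.

Let $z^*$ denote the system $m_i'=\mu_im_i$, $m_i(0)=1$, where the real numbers $\mu_1,\ldots,\mu_p$ are rationally independent. Along its solution, distinct monomials are exponentials with distinct exponents.

\begin{lemma}\label{lem:rolle}
Let $f$ be a nontrivial linear combination of at most $N$ distinct real exponentials, and let $\mu\in\R$. Then the integrals $\int_{t_{a-1}}^{t_a}e^{-\mu s}f(s)\,ds$, $1\le a\le N$, do not all vanish. Consequently, under (A), $J$ is injective at $z^*$.
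\end{lemma}
\begin{proof}
If all the integrals vanish, $f$ has a zero in each of $N$ disjoint open intervals. By Rolle's theorem and induction, $f$ has at most $N-1$ real zeros. At $z^*$ the matrix $A$ is diagonal, so the first statement applies to each row of $\Delta$ separately.
\end{proof}

The next lemma is the source of the mean degree. It also shows that one eigenmode may be absent from the trajectory, which is needed on a grid.

\begin{lemma}\label{lem:paths}
Let $E$ be linear. Assume either (B), or (A) with $E$ strongly connected and $\km<p$. For any $t_0<\cdots<t_N$ there are $A\in\R^E$ with distinct real eigenvalues, a left eigenvector $w$ of $A$, and $m_0\perp w$, such that $J$ is injective at $(A,m_0)$.
\end{lemma}
\begin{proof}
We use matrices with distinct diagonal entries $\mu_i$ whose nonzero off-diagonal entries form an acyclic graph. Order the vertices so that the edges of this graph point forward. If row $i$ is the first nonzero row of $\Delta$, and equals $\beta^T$, then the $i$-th coordinates of $J\Delta$ are nonzero multiples of the entries of
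\[
L_i\beta=\Big(\int_{t_{a-1}}^{t_a}e^{-\mu_is}\beta^Tm(s)\,ds\Big)_{a=1}^N .
\]
We claim the following.
\begin{itemize}
\item[$(*)$] If a set $S$ of at most $N$ vertices does not contain the support of $w$, then $L_i$ is injective on $\R^S$ for almost every $m_0\perp w$.
\end{itemize}
Indeed, no nonzero $\beta\in\R^S$ is proportional to $w$. So the right eigenvectors that span $w^\perp$, restricted to $S$, span $\R^S$. Choose $|S|$ of them whose restrictions form a basis, and let $m_0$ be their sum. For $0\ne\beta\in\R^S$, the function $\beta^Tm$ is then a nontrivial combination of $|S|$ exponentials. Lemma \ref{lem:rolle} gives injectivity for this $m_0$, and hence for almost every $m_0\perp w$.

\emph{Case (A).} Take a spanning tree of $E$ directed towards a root $j_0$. Give its edges weight one and all other off-diagonal entries weight zero. The left eigenvector for $\mu_{j_0}$ satisfies $w_q=w_{q'}/(\mu_{j_0}-\mu_q)$ along each tree edge $q\to q'$, so it has full support. Since $\km<p$, $(*)$ applies to the parent set of every vertex. Thus $J$ is injective for almost every $m_0\perp w$.

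\emph{Case (B).} Let $j_0$ be the last vertex of $P_0$. Consider all $A$ with $\mu_1<\cdots<\mu_p$, arbitrary weights on the edges of the paths, and no other nonzero entries. Let $w$ be the left eigenvector for $\mu_{j_0}$ with $w_{j_0}=1$, and let $m_0\perp w$. These pairs $(A,m_0)$ form a connected analytic family. Throughout the family $J$ is block diagonal. The block of a path $P$ maps the rows of $\Delta$ in $P$ into $(\R^P)^N$. It suffices to make each block injective at some point of the family.

Fix $P$. Put weight one on the edges of $P$ and $P_0$, and weight zero on the other paths. The support of $w$ is then $P_0$, which is larger than any parent set. By $(*)$ we can choose $m_0\perp w$, with nonzero coordinates outside $P_0$, so that for every $i\in P$ the map $L_i$ is injective on the coordinates of the non-private parents of $i$. The columns of the block that belong to non-private parents are therefore linearly independent.

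For $i\in P$, let $Q_i$ be the terminal segment starting at $i$, and let $U_i=(\R^{Q_i})^N$. Every column belonging to a row in $Q_i$ lies in $U_i$. A private parent $j$ of $i$ has $m_j(s)=m_j(0)e^{\mu_js}$. Its column is a nonzero multiple of $c_i(\mu_j)$, where
\[
c_i(\mu)=\Big(\int_{t_{a-1}}^{t_a}e^{(t_a-s)A}e_i\,e^{\mu s}\,ds\Big)_{a=1}^N ,
\]
and no other column of the block depends on $\mu_j$.

As $\mu$ ranges over any open interval, the vectors $c_i(\mu)$ span $U_i$. To see this, suppose that $(\omega_a)\in U_i$ is orthogonal to all of them. By uniqueness of the Laplace transform, $\omega_a^Te^{(t_a-s)A}e_i=0$ on $(t_{a-1},t_a)$ for each $a$. So $\omega_a$ is orthogonal to $e_i,Ae_i,A^2e_i,\ldots$. These vectors span $\R^{Q_i}$, and hence $\omega_a=0$.

Now add the private columns one at a time, starting at the last vertex of $P$ and moving upstream. Suppose that a column of row $i$ is to be added, and let $V$ be the span of the columns already present. Upstream of $i$ only non-private columns are present. By injectivity of the maps $L_q$, a combination that involves any of them is not in $U_i$. Thus $V\cap U_i$ is spanned by columns of rows in $Q_i$, and
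\[
\dim(V\cap U_i)<\sum_{q\in Q_i}k_q\le N|Q_i|=\dim U_i .
\]
An arbitrarily small change of $\mu_j$ therefore puts the new column outside $V$. At the end all columns of the block are independent.
\end{proof}

\begin{lemma}\label{lem:charts}
Fix the times, and suppose that $D\Phi_E$ is injective at some point. There are a null set $Z\subset\Omega_E$ and countably many analytic local diffeomorphisms $g:U\to\Omega_F$, with $U\subset\Omega_E$ an open ball and $|F|=|E|$, such that every competitor of a point $z\notin Z$ equals $g(z)$ for one of them. For a linear competitor, $F$ can be taken to consist of linear terms.
\end{lemma}
\begin{proof}
Let $d=|E|+p$. Choose a projection $\pi$ onto $d$ data coordinates such that the Jacobian determinant of $\pi\Phi_E$ is not identically zero. Let $Z$ consist of the zeros of this determinant, together with the points that $\pi\Phi_E$ maps to a critical value of some $\pi\Phi_F$ with $|F|\le|E|$. There are countably many such $F$. By Sard's theorem their critical values form a null set. Since $\pi\Phi_E$ is a local diffeomorphism outside a null set, $Z$ is null.

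Let $\tilde z$ be a competitor of $z\notin Z$, with support $F$. Then $\pi\Phi_F$ has rank $d$ at $\tilde z$, which forces $|F|=|E|$. Both maps are locally invertible, and $\tilde z=g(z)$ for $g=(\pi\Phi_F)^{-1}\circ\pi\Phi_E$. Restricting the two maps to balls with rational centers and radii leaves countably many choices of $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:random}]
By Lemma \ref{lem:rolle} or \ref{lem:paths}, Lemma \ref{lem:charts} applies to the first $N+1$ times. So almost every $z$ has only countably many competitors for these times.

For each degree, the monomials up to that degree are linearly independent along the solution of $z^*$. Their Gram determinant in $L^2[0,1]$ is analytic on $\Omega_E$. Hence, for almost every $z$, no nonzero polynomial vanishes along $m$. A competitor then cannot have the same solution as $z$, since the difference of the two vector fields would vanish along $m$. By analyticity, its solution agrees with $m$ at only finitely many times. Any further time outside a countable set thus eliminates all competitors.

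The pairs of a parameter and a design that admit a competitor form a countable union of projections of $\sigma$-compact sets. This set is measurable, and the last assertion follows from Fubini's theorem.
\end{proof}

We turn to a grid with spacing $\tau$. Put
\[
M=e^{\tau A},\qquad \dot M(\Delta)=\int_0^\tau e^{(\tau-s)A}\Delta e^{sA}\,ds .
\]
If $x$ is the state at the first time, the components of (\ref{eqn:J}) are $\dot M(\Delta)M^ax$, $0\le a<N$. The discriminant of $M$ is analytic in $A$ and nonzero at $z^*$, so $M$ has distinct eigenvalues for almost every $A$. An \emph{eigenhyperplane} is the span of all but one of the eigenvectors. Let $\mathcal A$ be the connected set of matrices in $\C^E$ with distinct eigenvalues.

\begin{lemma}\label{lem:pencil}
Under the assumptions of Theorem \ref{th:grid}, for almost every $A\in\R^E$ and then almost every $x\in\R^p$ the following holds. If $s\in\C$, $\Delta\in\C^E$ and
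\[
\dot M(\Delta)M^a(M-sI)x=0\quad\mbox{for }0\le a\le N,
\]
then $\Delta=0$.
\end{lemma}
\begin{proof}
For $r\ge1$, let $\mathcal B_r$ be the set of $x\in\C^p$ for which the map $\Delta\mapsto(\dot M(\Delta)M^ax)_{0\le a<r}$ is not injective on $\C^E$. It is an algebraic set, and
\begin{equation}\label{eqn:incl}
\mathcal B_{N+1}\subset\mathcal B_N,\qquad (M-sI)\mathcal B_{N+1}\subset\mathcal B_N\quad\mbox{for all }s .
\end{equation}

\emph{Step 1: for almost every $A$, $\mathcal B_N$ contains no eigenhyperplane.} By a theorem of Frobenius \cite[Sections 4.2 and 9.2]{brualdi}, the determinant of a matrix of independent indeterminates on a strongly connected pattern with full diagonal is irreducible. Hence $\det(\mu I-A)$ is irreducible in $(\mu,A)$. The pairs $(A,\mu)$, with $A\in\mathcal A$ and $\mu$ an eigenvalue, therefore form a connected complex manifold that covers $\mathcal A$. The condition that $\mathcal B_N$ contains the eigenhyperplane omitting $\mu$ defines an analytic subset of this manifold. By Lemma \ref{lem:paths} it is a proper subset. On each local sheet it thus meets $\R^E$ in a null set.

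Fix such an $A$, with $M$ having distinct eigenvalues $\zeta_1,\ldots,\zeta_p$, and use its eigenvectors as coordinates.

\emph{Step 2: $\dim\mathcal B_{N+1}\le p-2$.} Suppose that $\mathcal B_{N+1}$ contains an irreducible hypersurface $\{f=0\}$. For $s\notin\{\zeta_l\}$, by (\ref{eqn:incl}), its image under $M-sI$ is one of the finitely many components of $\mathcal B_N\ne\C^p$. So one component $\{h=0\}$ occurs for infinitely many $s$. With $f$ and $h$ irreducible, we have $h((M-sI)x)=c(s)f(x)$ for these $s$, where $c(s)\neq0$. If $x^\alpha$ and $x^\beta$ both occur in $h$, comparing coefficients shows that
\[
\prod_l(\zeta_l-s)^{\alpha_l-\beta_l}
\]
takes the same value at infinitely many $s$. This forces $\alpha=\beta$. Thus $h$ is an irreducible monomial and $\{h=0\}$ is an eigenhyperplane, contrary to Step 1.

\emph{Step 3.} Consider the algebraic set $\{(s,x):(M-sI)x\in\mathcal B_{N+1}\}$. Its fiber over $s\notin\{\zeta_l\}$ has dimension at most $p-2$. Its fiber over $\zeta_l$ has dimension at most $p-1$, because the range of $M-\zeta_lI$ is an eigenhyperplane. The whole set has dimension at most $p-1$. Its projection on $x$ lies in a proper algebraic subset of $\C^p$, which meets $\R^p$ in a null set.
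\end{proof}

\begin{lemma}\label{lem:alias}
Let $E$ be linear and strongly connected, and let $\tau>0$. For almost every $A\in\R^E$, every real matrix $B\ne A$ with $e^{\tau B}=e^{\tau A}$ has all $p^2$ entries nonzero.
\end{lemma}
\begin{proof}
We may assume that $M$ has distinct eigenvalues. Since $B$ commutes with $M$,
\[
B=A+\frac{2\pi\sqrt{-1}}{\tau}\sum_l\nu_l\Pi_l ,
\]
where the $\Pi_l$ are the spectral projections of $A$ and the $\nu_l$ are integers. Both traces are real, so $\sum_l\nu_l=0$. As $B\ne A$, the $\nu_l$ are not all equal.

The projections are locally analytic on $\mathcal A$, and there are countably many $\nu$. If the lemma fails, then for some nonconstant $\nu$ and some $(i,j)$, the entry $B_{ij}$ vanishes identically on an open subset of $\mathcal A$. Rescaling $A$ leaves the projections unchanged. Hence $A_{ij}\equiv0$, so that $i\ne j$, and $\sum_l\nu_l(\Pi_l)_{ij}\equiv0$.

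Continue this identity analytically to a neighborhood of a diagonal matrix in $\mathcal A$. This may permute the $\nu_l$. There $\Pi_l$ is the contour integral of $(sI-A)^{-1}$ around $\mu_l=A_{ll}$, and we can expand it in the off-diagonal entries. By strong connectivity, some walk from $j$ to $i$ without loops visits every vertex $q$, say $c_q\ge1$ times. All walks from $j$ to $i$ with the same multiset of edges have the same numbers $c_q$. The coefficient of the corresponding monomial is therefore a positive integer multiple of
\[
\sum_l\nu_l\,r_l,\qquad r_l=\operatorname*{Res}_{s=\mu_l}\ \prod_q(s-\mu_q)^{-c_q}.
\]
This rational function of $\mu$ must vanish identically. The residues sum to zero, so $\sum_{l\ge2}(\nu_l-\nu_1)r_l\equiv0$. Label the vertices so that $\nu_2\ne\nu_1$, and let $\mu_2\to\mu_1$. Then $r_2$ has a pole of order $c_1+c_2-1$, while $r_3,\ldots,r_p$ remain bounded. This is a contradiction.
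\end{proof}

\begin{proof}[Proof of Theorem \ref{th:grid}]
We may take $n=N+3$. Suppose that the parameters with a linear competitor do not form a null set. By Lemma \ref{lem:charts}, there is a map $g:U\to\Omega_F$ such that $g(z)$ is a linear competitor of $z$ on a set of positive measure. By analyticity, $\Phi_F\circ g=\Phi_E$ on all of $U$, and $g(z)\ne z$ almost everywhere on $U$. Since $g$ is a local diffeomorphism, $D\Phi_F(g(z))$ and $D\Phi_E(z)$ have the same range.

Choose $z=(A,m_0)\in U$ with $g(z)\ne z$ such that the conclusions of Lemmas \ref{lem:pencil} and \ref{lem:alias} hold, with $x=m(X_1)$. Let $B$ be the matrix of $g(z)$, and put $\tilde M=e^{\tau B}$. Varying only the initial value of the competitor shows that $(\tilde M^av)_{a=0}^{N+2}$ lies in the common range for every $v$. Every vector $(y_a)$ in the range of $D\Phi_E(z)$ satisfies $y_{a+1}-My_a=\dot M(\Delta)M^ax$ for some $\Delta$. After complexifying, for each $v\in\C^p$ there is $\Delta\in\C^E$ with
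\begin{equation}\label{eqn:tangent}
(\tilde M-M)\tilde M^av=\dot M(\Delta)M^ax,\qquad0\le a\le N+1 .
\end{equation}

Let $K$ be the largest $\tilde M$-invariant subspace of $\C^p$ on which $\tilde M=M$. If $K\ne\C^p$, there are $v\notin K$ and $s\in\C$ with $\tilde Mv-sv\in K$. The left side of (\ref{eqn:tangent}) is then $s^au$, where $u=(\tilde M-M)v$. Subtracting $s$ times each equation from the next gives $\dot M(\Delta)M^a(M-sI)x=0$ for $0\le a\le N$. By Lemma \ref{lem:pencil}, $\Delta=0$, and so $u=0$. Then $K+\C v$ contradicts the maximality of $K$.

Hence $e^{\tau B}=e^{\tau A}$. Since $B$ has at most $|E|<p^2$ nonzero entries, Lemma \ref{lem:alias} gives $B=A$. The two solutions agree at $X_1$, so $g(z)=z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mean}]
We have $3\le N\le2\bar k$. Put $\ell=\lceil6\km\bar k\delta^{-2}\log p\rceil$. Under either condition, $\km\le\ell$ and $\km\ell=o(p)$.

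\emph{A cycle.} Under (D) a uniformly random spanning cycle is given. Under (C), reveal the first $k_0=\lceil6\log p\rceil$ random parents of each vertex. The directed random graph with edge probability $2\log p/p$ has a spanning directed cycle with probability tending to one \cite{frieze}. By Chernoff's bound, its in-degrees are all at most $k_0$ with probability tending to one. So it can be coupled to lie inside the revealed graph with probability tending to one. Choose a spanning cycle of the revealed graph uniformly at random. The law of that graph is invariant under relabeling, so the cycle, given that it exists, is a uniformly random cyclic order. In both models the cycle gives strong connectivity. Call the parents not yet revealed \emph{late}.

\emph{Cutting the cycle.} The numbers $k_i$ lie in $[0,\km]$ and have variance at most $\km\bar k$. Bernstein's inequality holds for sampling without replacement \cite{hoeffding}. So the probability that the $k_i$ on a given window of $\ell$ consecutive vertices sum to more than $N\ell$ is at most
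\[
\exp\{-\ell\delta^2/(3\km\bar k)\}\le p^{-2}.
\]
We may assume that this happens for none of the $p$ windows.

List the vertices backwards along the cycle as $v_1,\ldots,v_p$, and put $s_b=\sum_{a\le b}(k_{v_a}-N)$. The total is negative. Starting the list just after a maximum of the partial sums, we may assume that $s_b\le0$ for all $b$. Call $a\in\{0,\ldots,p\}$ a \emph{cut} if $s_b\le s_a$ for all $a\le b\le p$. Both $0$ and $p$ are cuts. For any $a<p$, the first maximizer of $s$ on $(a,p]$ is a cut, and it is at most $a+\ell$ because $s_b\le s_{b-\ell}$.

Select the cut $0$, then a cut in $(\ell,2\ell]$, and then further cuts at distances at most $\ell$ until $p$ is reached. Consecutive selected cuts $a<a'$ give the path $v_{a'}\to\cdots\to v_{a+1}$. Its terminal segments satisfy the inequality in (B), since $s_b-s_a\le0$. All paths have at most $2\ell$ vertices, and the first one, $P_0$, has more than $\km$.

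\emph{Private parents.} The paths do not depend on the late parents. Let $i$ lie on the path $P$, and condition on everything except the late parents of $i$. Such a parent is private unless it lies in $P_0$ or in the parent set of another vertex of $P$. These sets contain at most $2\ell+2\ell N\le3\ell N$ vertices in total. If $W_i$ is the number of late parents of $i$ that are not private, then for large $p$
\[
\Pr(W_i\ge c)\le\binom{k_i}{c}\Big(\frac{6\ell N}{p}\Big)^c .
\]
Under (C), take $c=\lceil N/2\rceil$. The bound is at most $(12e\km\ell/p)^{N/2}=o(1/p)$. With probability tending to one, every vertex then has at most $1+k_0+N/2\le N$ non-private parents. Under (D), take $c=2$. The sum of the bounds over $i$ is $O(\km\bar k\ell^2N^2/p)=o(1)$. With probability tending to one, every vertex then has at most $3\le N$ non-private parents.

This proves (B). Statements (i) and (ii) follow from Theorems \ref{th:random} and \ref{th:grid}.
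\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $F$ be a linear network with exactly $n-1$ terms per equation. Then $\Omega_F$ has dimension $np$, and by Lemma \ref{lem:rolle} the map $\Phi_F$ is a local diffeomorphism at $z^*$. Its image contains a neighborhood of the data of $z^*$. There are finitely many such $F$, and $\Phi_E$ is continuous. So the data of every $z\in\Omega_E$ near $z^*$ lie in all these images.

Restrict to the open set of such $z$ whose coefficients on $E$ are all nonzero. We have $|F|\le|E|$, and since $1<\bar k<p$, at least one $F$ differs from $E$. That $F$ does not contain $E$, so the fit on it is a linear competitor.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Let $\Phi$ be the observation map on all pairs $(B,x)$, and write $\bar Y=\Phi(z)+\bar\epsilon$. Then $\|\bar\epsilon\|^2=O_p(1/R)=o_p(\lambda^2)$. For small $\lambda$, the value of (\ref{eqn:obj}) at $z$ is $\|\bar\epsilon\|^2+|E|(\gamma+1)\lambda^2/2$, and the value at $\hat z$ is no larger. Hence $\Phi(\hat z)\to\Phi(z)$ in probability. Also, with probability tending to one, at most $|E|$ entries of $\hat A$ exceed $\gamma\lambda$ in absolute value. Any limit of points with these two properties has at most $|E|$ nonzero coefficients and fits the data of $z$, so it equals $z$. By compactness, $\hat z\to z$ in probability.

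With probability tending to one, the entries of $\hat A$ on $E$ thus pay the full penalty, and
\[
\|\bar Y-\Phi(\hat z)\|^2+\sum_{(i,j)\notin E}p_\lambda(|\hat A_{ij}|)\le\|\bar\epsilon\|^2 .
\]
The entries outside $E$ are therefore smaller than $\lambda$ in absolute value, where the penalty has slope $\lambda$. The partial derivatives of the squared error at $\hat z$ are $O_p(R^{-1/2})=o_p(\lambda)$. A nonzero entry outside $E$ would violate stationarity, which proves (i).

On this event the penalty is locally constant in the coordinates of $\Omega_E$, so $D\Phi_E(\hat z)^T(\bar Y-\Phi_E(\hat z))=0$. Since $\hat z$ is consistent and $G$ is injective, a Taylor expansion gives
\[
\sqrt R(\hat z-z)=(G^TG)^{-1}G^T\sqrt R\,\bar\epsilon+o_p(1).
\]
This proves (ii).
\end{proof}

\end{document}
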